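# Sharp convergence rates of symmetric line search with small outward margins

Claude

*Autonomous unpublished manuscript*

A symmetric line search places each new test point at the mirror image of the point retained. For almost every starting point it is known to converge sub-exponentially. We study the effect of moving the surviving endpoint outwards, at iteration $n$, by a fraction $\mu_n$ of the length of the interval. Let $\mu_n=\varepsilon\xi_n$, where the $\xi_n\geqslant0$ are i.i.d. and bounded with mean one, possibly constant. For small $\varepsilon$ and almost every starting point, convergence becomes exponential, with log-rate $(1+O(\sqrt\varepsilon))\,\pi^2/(6\log(1/\varepsilon))$. If $\xi_n$ has a density of bounded variation, this log-rate holds to within $O(\sqrt\varepsilon)$ from every starting point, even when an adversary who cannot foresee the margins adds errors of relative size $\varepsilon^2$ at each iteration. For almost every starting point, no sequence of margins fixed in advance with the same average does better to leading order. With summable margins of this kind, the best logarithmic reduction in $n$ iterations is asymptotic to $(\pi^2/6)\,n/\log n$, twice the typical value for the exact algorithm.

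*Keywords*: Farey map; Gauss map; Golden Section; intermittency; line search; random perturbation; rounding error.

## 1. Introduction

This paper concerns the dynamical system contained in a symmetric second-order line search, the class that includes the Fibonacci and Golden-Section (GS) methods of Kiefer (1953). Pronzato *et al.* (2001) identified the system as the Farey map and deduced that convergence is sub-exponential for almost every first test point. They concluded that numerical inaccuracy makes a direct implementation of the symmetric rule sub-exponential as well.

That argument describes an error made once, in the starting point. We consider perturbations made at every iteration, in the direction that cannot lose the minimizer: an endpoint is moved outwards by a small relative *margin*. This discards information, yet it accelerates the search, and we determine by how much.

Let $L_n$ be the length of the uncertainty interval. For i.i.d. margins with small mean $\varepsilon$, bounded by a fixed multiple of $\varepsilon$, Theorem 1 gives
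$$
\lim_{n\to\infty}\frac1n\log\frac{L_1}{L_{n+1}}=\frac{\pi^2}{6\log(1/\varepsilon)}\bigl(1+O(\sqrt\varepsilon)\bigr)
$$
for almost every starting point. The dependence on $\varepsilon$ is very weak. At $\varepsilon=10^{-8}$ the leading term is about $0.089$, against $0.481$ for the ideal GS algorithm.

When the margins have a density of bounded variation, Theorem 2 removes the exceptional starting points and gives a finite-sample bound. It also allows non-anticipating errors of relative size $\varepsilon^2$, with no other assumption on them. Theorem 3 shows that, for almost every starting point, the constant $\pi^2/6$ is optimal among all sequences of margins chosen independently of that point. The results hold for every uniextremal objective function.

Passage times near a perturbed neutral fixed point were studied by Pomeau & Manneville (1980) and Hirsch *et al.* (1982). Araújo & Tahzibi (2005) and Shen & van Strien (2013) identified zero-noise limits of stationary measures for maps with such a point. Here we need the speed at which the Lyapunov exponent vanishes, which such limits do not give. Carminati *et al.* (2018) found a similar inverse-logarithmic law for the entropy of a deterministic family of continued fraction maps. Their branches belong to the modular group, while ours do not. An exact search started at a rational point stops after finitely many iterations, and for this stopping time we refer to Bettin & Drappeau (2022) and Aistleitner *et al.* (2022).

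Section 2 defines the algorithm and Section 3 renormalizes it. Section 4 compares the resulting system with the Gauss map. The three theorems are proved in Section 5.

## 2. Symmetric line search with margins

### 2.1 *The algorithm*

Let $f(\cdot)$ be uniextremal on the real line, with minimizer $x^*\in[A_1,B_1]$. A function given only on $[A_1,B_1]$ can be extended by ranking outside points as worse than inside points, in order of their distance from the interval.

At iteration $n$ we have an interval $[A_n,B_n]$ of length $L_n$ and a retained point $E_n$ in it. The new test point is $E_n'=A_n+B_n-E_n$. Write $U_n\leqslant V_n$ for these two points in increasing order. If they coincide, we follow the usual convention and treat them as infinitely close. Given a margin $\mu_n\geqslant0$, set
$$
(A_{n+1},E_{n+1},B_{n+1})=
\begin{cases}
(A_n-\mu_nL_n,\;U_n,\;V_n)&\text{if } f(U_n)<f(V_n),\\
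(U_n,\;V_n,\;B_n+\mu_nL_n)&\text{otherwise.}
\end{cases}
$$
Every interval contains $x^*$, and $\mu_n\equiv0$ gives the exact symmetric algorithm. A margin may be added deliberately or may represent outward rounding of the endpoint.

The point $E_n$ divides the interval into two *gaps* $s_n\leqslant\ell_n$. Whichever way the comparison goes, the next two gaps are
$$
s_n+\mu_nL_n\qquad\text{and}\qquad \ell_n-s_n. \tag{1}
$$
The lengths therefore do not depend on $f(\cdot)$. We measure performance by the *gain*
$$
G_n=\log(L_1/L_{n+1}).
$$

### 2.2 *Random margins and numerical errors*

We use two hypotheses.

**(H1)** $\mu_n=\varepsilon\xi_n$, where the $\xi_n$ are i.i.d., $0\leqslant\xi_n\leqslant\Xi$ and $\mathsf E\,\xi_n=1$.

**(H2)** In addition, $\xi_n$ has a density of bounded variation on the real line.

The law of $\xi_n$ is fixed and $\varepsilon>0$ is sufficiently small. Constants denoted by $C$, or implied by $O(\cdot)$, depend only on this law. Constant margins satisfy (H1).

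We say that the algorithm runs with *errors of size $\gamma$* if its new gaps are non-negative and each differs from its value in (1) by at most $\gamma L_n$. This covers, for example, displacements of the new test point and of the shifted endpoint by at most $\gamma L_n/2$ each. The errors at iteration $n$ may depend on $f(\cdot)$, on the whole past and on $\mu_n$. We require only that each margin be independent of everything that precedes it. There are no errors unless they are mentioned.

## 3. Renormalization

Take $z_n=s_n/\ell_n\in[0,1]$ as the state. From (1),
$$
z_{n+1}=T_{\mu_n}(z_n),\qquad T_\mu=\min\{M_\mu,\,1/M_\mu\},\qquad M_\mu(z)=\frac{z+\mu(1+z)}{1-z},
$$
with $M_\mu(1)=\infty$. The gain at iteration $n$ is $r(z_n,\mu_n)$, where
$$
r(z,\mu)=-\log\Bigl(\frac1{1+z}+\mu\Bigr).
$$
As noted by Pronzato *et al.* (2001), $T_0$ is the Farey map.

We group the iterations into *phases*. A phase ends with the first iteration at which $M_{\mu_n}(z_n)>1$, that is, when the two gaps exchange roles. Without margins, the lengths of the phases are the partial quotients of $z_1$, and the states at which they begin follow the Gauss map.

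Write $\tau$ for the length of the first phase, $Y$ for its total gain and $Z_k$ for the state after $k$ phases. Expectation given $z_1=Z_0=z$ is denoted by $\mathsf E_z$.

## 4. Relation with the Gauss map

### 4.1 *The unperturbed operator*

Densities in this section are taken with respect to the Gauss measure $d\nu=dz/((1+z)\log2)$. For functions on $[0,1]$ put $\|g\|=\sup|g|+\operatorname{var}g$, where var is the total variation. This norm is submultiplicative, and
$$
\sup|g|\leqslant\Bigl|\int g\,d\nu\Bigr|+\operatorname{var}g. \tag{2}
$$
The transfer operator of the Gauss map is
$$
\mathcal L_0g(w)=\sum_{j\geqslant1}P_j^0(w)\,g\Bigl(\frac1{j+w}\Bigr),\qquad P_j^0(w)=\frac{1+w}{(j+w)(j+1+w)}.
$$
It contracts variation by a factor $\frac12$ (see Iosifescu & Kraaikamp, 2002). The classical proof uses only the ordering of the inverse branches, and we need it in that form.

LEMMA 1 Let $\psi_j:[0,1]\to[0,1]$, $j\geqslant1$, be non-increasing, with $\psi_j(1)=\psi_{j+1}(0)$. Then
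$$
\operatorname{var}\sum_{j\geqslant1}P_j^0\,(g\circ\psi_j)\leqslant\tfrac12\operatorname{var}g .
$$

*Proof.* By the Jordan decomposition we may take $g$ non-increasing. Then $\phi(j+w)=g(\psi_j(w))$ defines a non-decreasing function on $[1,\infty)$. The tails $\sum_{j\geqslant i}P_j^0(w)=(1+w)/(i+w)$ are non-decreasing in $w$, and hence so is $\sum_jP_j^0(w)\phi(j+w)$.

Since $P_j^0(1)=2P_{j+1}^0(0)$ and $P_1^0(0)=\frac12$, the increase of this sum over $[0,1]$ is
$$
\sum_{j\geqslant2}P_j^0(0)\,[\phi(j)-\phi(1)]\leqslant\tfrac12\operatorname{var}g .\qquad\square
$$

### 4.2 *The invariant density*

Assume (H1) for the rest of Section 4. Put $N=\lfloor c\,\varepsilon^{-1/2}\rfloor$, where $c>0$ is small in terms of $\Xi$.

We first bound the length of a phase. Note that $M_\mu(z)\geqslant z+\mu$ and $1/M_\mu(z)\leqslant1/z-1$. Let $J'$ be the first index at which $\mu_1+\dots+\mu_{J'}\geqslant1/N$. After $J'$ iterations, either the phase has ended or the state is at least $1/N$, in which case $N$ more iterations end it. Wald's identity gives $\varepsilon\,\mathsf EJ'\leqslant1/N+\Xi\varepsilon$. Thus, from every starting state,
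$$
\tau\leqslant J:=J'+N,\qquad \mathsf EJ=O(\varepsilon^{-1/2}). \tag{3}
$$

The inverse of $M_\mu$, truncated at zero, is
$$
K_\mu(x)=\max\Bigl\{0,\ \frac{x-\mu}{x+1+\mu}\Bigr\},\qquad 0\leqslant x\leqslant\infty .
$$
It is non-decreasing and 1-Lipschitz, with $K_\mu(0)=0$ and $K_\mu(\infty)=1$. Define
$$
\psi_j(w)=K_{\mu_1}\circ\dots\circ K_{\mu_j}(1/w),\qquad b_j=\psi_j(1)=\psi_{j+1}(0),\qquad b_0=1 .
$$
From a starting state $z>0$ we have $\tau>j$ exactly when $z\leqslant b_j$. In particular, $b_j=0$ for $j\geqslant J$. The phase has length $j$ and ends at $w\in[0,1)$ exactly when $z=\psi_j(w)$. Hence, if $Z_0$ has density $g$, then $Z_1$ has density
$$
\mathcal Lg(w)=\mathsf E\sum_{j\geqslant1}P_j(w)\,g(\psi_j(w)),\qquad P_j(w)=\frac{(1+w)\,|\psi_j'(w)|}{1+\psi_j(w)},
$$
where $P_j=0$ wherever $\psi_j=0$. The operator $\mathcal L$ preserves integrals.

LEMMA 2 There is a probability density $h$ with $\mathcal Lh=h$ and $\|h-1\|=O(\sqrt\varepsilon)$. For every $g$ of bounded variation,
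$$
\sup\Bigl|\mathcal L^kg-h\int g\,d\nu\Bigr|\leqslant C\,(2/3)^k\,\|g\|. \tag{4}
$$

*Proof.* We first show that
$$
\mathsf E\sum_{j\geqslant1}\|P_j-P_j^0\|=O(\sqrt\varepsilon). \tag{5}
$$

In homogeneous coordinates $x=p/q$, the map $M_\mu^{-1}$ is
$$
(p,q)\mapsto(p-\mu q,\ p+(1+\mu)q),
$$
with determinant $1+2\mu$. Apply $j\leqslant N$ such maps to $(1,w)$. If $c$ is small, induction gives
$$
0\leqslant q\leqslant(j+1)(1+\Xi\varepsilon)^j\leqslant2(j+1),\qquad 1\geqslant p\geqslant1-\Xi\varepsilon j(j+1)\geqslant\tfrac12 .
$$
So no truncation occurs, $q\geqslant j/2$, and
$$
p=1+O(\varepsilon j^2),\qquad q=j+w+O(\varepsilon j^3).
$$
Both are affine in $w$, so these estimates may be differentiated in $w$. The product of the determinants is $D=1+O(\varepsilon j)$, and
$$
|\psi_j'|=\frac D{q^2},\qquad P_j=\frac{(1+w)D}{q(q+p)} .
$$
It follows that $P_j-P_j^0$ and its derivative are $O(\varepsilon)$. The terms $j\leqslant N$ therefore contribute $O(N\varepsilon)$ to (5).

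For $j>N$, the map $\psi_j$ is an $N$-fold composition of the kind just estimated, followed by a 1-Lipschitz map. Hence $|\psi_j'|=O(N^{-2})=O(\varepsilon)$. On the interval where $\psi_j>0$ it is a Möbius function, so $|\psi_j'|$ is monotone there. Thus $\|P_j\|=O(\varepsilon)$. Also $P_j=0$ for $j>J$, and $\|P_j^0\|=O(j^{-2})$. These terms contribute $O(\varepsilon\,\mathsf EJ+1/N)$, and (5) follows from (3).

Lemma 1 and (5) give $\operatorname{var}\mathcal Lg\leqslant\frac12\operatorname{var}g+C\sqrt\varepsilon\,\|g\|$. By (2), for small $\varepsilon$,
$$
\operatorname{var}\mathcal Lg\leqslant\tfrac23\operatorname{var}g+C\sqrt\varepsilon\,\Bigl|\int g\,d\nu\Bigr| .
$$
In particular, $\mathcal L$ contracts the variation of functions with zero integral, and $\operatorname{var}(\mathcal L1-1)=O(\sqrt\varepsilon)$. So $\mathcal L^k1$ converges in norm to a density $h$ with the stated properties. Applying the contraction to $g-h\int g\,d\nu$ gives (4). □

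### 4.3 *Mean length and mean gain of a phase*

Both means can be computed from the quadratic form $s^2+\varepsilon\ell^2$, which on average is almost conserved within a phase. Put
$$
\Phi(z)=\tfrac12\log(z^2+\varepsilon),
$$
and write $\mathsf E_h$ for expectation when $Z_0$ has density $h$.

LEMMA 3 Uniformly in $z$, $\mathsf E_zY=O(\log(1/\varepsilon))$. Moreover,
$$
\mathsf E_hY=\frac{\pi^2}{12\log2}+O(\sqrt\varepsilon),\qquad \mathsf E_h\tau=\frac{\log(1/\varepsilon)}{2\log2}\bigl(1+O(\sqrt\varepsilon)\bigr).
$$

*Proof.* Let $s'=s+\mu(s+\ell)$ and $\ell'=\ell-s$ be the gaps in (1), before any exchange. With $z=s/\ell$, expansion gives
$$
\frac{s'^2+\varepsilon\ell'^2}{s^2+\varepsilon\ell^2}=1+\frac{2z(\mu-\varepsilon)}{z^2+\varepsilon}+O(\varepsilon).
$$
The middle term is $O(\sqrt\varepsilon)$ and has mean zero, so the logarithm of this ratio has mean $O(\varepsilon)$. By optional stopping and (3), the sum of these logarithms over a phase has mean $O(\sqrt\varepsilon)$.

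At the start of the phase the form equals $L_1^2(z^2+\varepsilon)/(1+z)^2$. At the end $s'$ is the longer gap, and the form equals $L_{\tau+1}^2(1+\varepsilon Z_1^2)/(1+Z_1)^2$. Therefore
$$
\mathsf E_zY=-\Phi(z)+\log(1+z)-\mathsf E_z\log(1+Z_1)+O(\sqrt\varepsilon).
$$
This proves the first assertion. On integration against $h\,d\nu$, the two middle terms cancel by invariance. Since $\|h-1\|=O(\sqrt\varepsilon)$ and $\int_0^1\log(1+\varepsilon/z^2)\,dz\leqslant\pi\sqrt\varepsilon$, we obtain
$$
\mathsf E_hY=-\int\log z\,d\nu+O(\sqrt\varepsilon)=\frac{\pi^2}{12\log2}+O(\sqrt\varepsilon).
$$

For the length, Lemma 2 gives
$$
\mathsf E_h\tau=\sum_{j\geqslant0}\mathsf E\int_0^{b_j}h\,d\nu=\frac{1+O(\sqrt\varepsilon)}{\log2}\sum_{j\geqslant0}\mathsf E\log(1+b_j). \tag{6}
$$
We claim that, for $0<x\leqslant1$,
$$
\Phi(x)-\mathsf E\,\Phi(K_\mu(x))=\log(1+x)+O(\varepsilon). \tag{7}
$$
For $x\leqslant\Xi\varepsilon$ both sides are $O(\varepsilon)$. For larger $x$ there is no truncation, and
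$$
(1+x+\mu)^2\,\frac{K_\mu(x)^2+\varepsilon}{x^2+\varepsilon}=1+\frac{2x(\varepsilon-\mu)}{x^2+\varepsilon}+O(\varepsilon).
$$
Taking logarithms and expectations as before proves (7). At $x=0$ it holds with no error.

Since the margins are i.i.d., $b_{j+1}$ has the law of $K_\mu(b_j)$ with $\mu$ independent of $b_j$. So (7) telescopes:
$$
\sum_{j\geqslant0}\mathsf E\log(1+b_j)=\Phi(1)-\Phi(0)+O\Bigl(\varepsilon\sum_{j\geqslant0}\mathsf P(b_j>0)\Bigr)=\tfrac12\log(1/\varepsilon)+O(\sqrt\varepsilon).
$$
The last step uses (3). Substitution in (6) completes the proof. □

## 5. Performance

### 5.1 *The ergodic rate*

THEOREM 1 Assume (H1), with $\varepsilon$ sufficiently small. There is a constant
$$
\lambda=\frac{\pi^2}{6\log(1/\varepsilon)}\bigl(1+O(\sqrt\varepsilon)\bigr) \tag{8}
$$
such that, for almost every $E_1$, $G_n/n\to\lambda$ with probability one. This holds for every uniextremal $f(\cdot)$.

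*Proof.* Put $\lambda=\mathsf E_hY/\mathsf E_h\tau$, which satisfies (8) by Lemma 3. Start the Markov chain $(Z_k)$ with density $h$. It is stationary, and it is mixing by (4).

The length and gain of a phase are functions of its initial state and of fresh margins, so they too form a stationary ergodic sequence. By the ergodic theorem, $G_n/n\to\lambda$ along the ends of phases. The $k$th phase has length $o(k)$ and $r$ is bounded, so the limit holds along all $n$. Finally $h\geqslant\frac12$, so the conclusion holds for Lebesgue-almost every starting state. □

For constant margins the exceptional starting points cannot be removed. The map $\psi_N$ has a fixed point in $(0,1)$. From this state every phase takes $N$ iterations and divides the length by a factor of order $N$, so the log-rate is only of order $\sqrt\varepsilon\log(1/\varepsilon)$. Applying (4) to the indicator of an interval shows that the preimages of this state are dense. A single arbitrarily small error can thus put the algorithm on the slow cycle. Random margins prevent this.

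### 5.2 *Arbitrary starting points and numerical errors*

THEOREM 2 Assume (H2), with $\varepsilon$ sufficiently small, and put $\lambda^*=\pi^2/(6\log(1/\varepsilon))$. For every starting point, every uniextremal $f(\cdot)$ and any errors of size $\varepsilon^2$ in the sense of Section 2.2,
$$
\limsup_{n\to\infty}\Bigl|\frac{G_n}n-\lambda^*\Bigr|\leqslant C\sqrt\varepsilon\qquad\text{with probability one.} \tag{9}
$$
Moreover, for every $n$,
$$
\mathsf E\max_{m\leqslant n}\,(G_m-m\lambda^*)^2\leqslant C\bigl(\varepsilon^{-1}+n\varepsilon^{-1/2}+n^2\varepsilon\bigr). \tag{10}
$$

*Proof.* We construct a function $H$ on $[0,1]$ such that
$$
H(z)=\mathsf E\bigl[r(z,\mu)-\lambda+H(T_\mu(z))\bigr] \tag{11}
$$
and
$$
|H(z)|\leqslant C\varepsilon^{-1/2},\qquad |H(z)-H(z')|\leqslant C\varepsilon^{-3/2}|z-z'|. \tag{12}
$$

*(i) Construction.* Work first with the algorithm without errors. Put $y(z)=\mathsf E_z(Y-\lambda\tau)$. Then $\int yh\,d\nu=0$. By (3), (8) and Lemma 3,
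$$
\sup|y|\leqslant C\varepsilon^{-1/2}/\log(1/\varepsilon).
$$
Let $H_k(z)=\sum_{i<k}\mathsf E_z\,y(Z_i)$, the expected sum of $r-\lambda$ over the first $k$ phases.

Suppose that $g\geqslant0$, $\int g\,d\nu\leqslant1$ and $\|g\|=O(1/\varepsilon)$. Then (4) gives
$$
\Bigl|\int y\,\mathcal L^ig\,d\nu\Bigr|\leqslant\sup|y|\;\min\{1,\ C\varepsilon^{-1}(2/3)^i\}.
$$
Summing over $i$, we see that $\int H_kg\,d\nu$ converges as $k\to\infty$ and is $O(\varepsilon^{-1/2})$ uniformly in $k$.

Write $X=M_\mu(z)$. Conditioning on the first iteration gives
$$
H_k(z)=\mathsf E\bigl[r(z,\mu)-\lambda+H_k(X)\,1_{\{X\leqslant1\}}+H_{k-1}(1/X)\,1_{\{X>1\}}\bigr]. \tag{13}
$$
For $z\leqslant9/10$ we have
$$
X=\frac z{1-z}+\frac{1+z}{1-z}\,\varepsilon\xi\leqslant10. \tag{14}
$$
By (H2), the law of $X$ on $\{X\leqslant1\}$ and the law of $1/X$ on $\{X>1\}$ then have densities of norm $O(1/\varepsilon)$. So (13) shows that $H_k(z)$ converges and is uniformly $O(\varepsilon^{-1/2})$ on $[0,9/10]$.

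For $z\geqslant9/10$ we have $1/X\leqslant1/9$, and (13) extends both conclusions to these states. By bounded convergence, the limit $H$ satisfies (11) and the first bound in (12).

*(ii) The Lipschitz bound.* For $z,z'\leqslant9/10$, formula (14) and (H2) show that the laws of $M_\mu(z)$ and $M_\mu(z')$ are at total variation distance $O(|z-z'|/\varepsilon)$. Equation (11) and the bound on $|H|$ now give the second bound in (12) on $[0,9/10]$.

On $[9/10,1]$ the maps $T_\mu$ are uniformly Lipschitz with values in $[0,1/9]$. So (11) gives the same bound there.

*(iii) The algorithm with errors.* The larger of the two numbers in (1) is at least $L_n/4$. Errors of size $\varepsilon^2$ therefore give
$$
z_{n+1}=T_{\mu_n}(z_n)+O(\varepsilon^2),\qquad \log(L_n/L_{n+1})=r(z_n,\mu_n)+O(\varepsilon^2).
$$
By (12), $H(z_{n+1})=H(T_{\mu_n}(z_n))+O(\sqrt\varepsilon)$. Define
$$
W_n=r(z_n,\mu_n)-\lambda+H(T_{\mu_n}(z_n)),\qquad \Delta_n=W_n-H(z_n).
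$$
Since $\mu_n$ is independent of the past, (11) shows that the $\Delta_n$ are martingale differences. Summation gives
$$
G_n=n\lambda+\sum_{i=1}^n\Delta_i+H(z_1)-H(z_{n+1})+O(n\sqrt\varepsilon). \tag{15}
$$
The $\Delta_i$ are bounded, so their average tends to zero with probability one. Together with (8), this proves (9).

Finally, $W_i=H(z_{i+1})+O(1)$, so
$$
\mathsf E\Delta_i^2=\mathsf EW_i^2-\mathsf EH(z_i)^2\leqslant\mathsf EH(z_{i+1})^2-\mathsf EH(z_i)^2+C\varepsilon^{-1/2}.
$$
Thus $\sum_{i\leqslant n}\mathsf E\Delta_i^2\leqslant C(\varepsilon^{-1}+n\varepsilon^{-1/2})$. Doob's inequality, (15) and (8) give (10). □

By (10), $G_n/(n\lambda^*)\to1$ in probability as $\varepsilon\to0$, uniformly for $n\geqslant\varepsilon^{-1/2}\log^3(1/\varepsilon)$. Since the bound is uniform in the starting point, it can also be applied to margins that decrease with time.

COROLLARY 1 Let the $\xi_n$ satisfy (H2) and let $\delta>0$ be sufficiently small. For $2^k\leqslant n<2^{k+1}$, $k\geqslant0$, take $\mu_n=\delta_k\xi_n$ with $\delta_k=\delta\,2^{-k}(k+1)^{-2}$, and allow errors of size $\delta_k^2$. Then $\sum_n\mu_n\leqslant2\Xi\delta$ and, from every starting point, with probability one,
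$$
G_n\sim\frac{\pi^2}6\,\frac n{\log n}.
$$

*Proof.* The bound on $\sum_n\mu_n$ is immediate. Apply (10) to the $k$th block of $2^k$ iterations, conditionally on its initial state. The maximal deviation in the block has mean square $O((k+1)2^{3k/2})$, with a constant depending on $\delta$. By Chebyshev's inequality and the Borel–Cantelli lemma, this deviation is at most $2^{7k/8}$ for all large $k$.

The deviations up to iteration $n$ therefore total $O(n^{7/8})$. The main term at iteration $i$ is $(1+o(1))\,\pi^2/(6\log i)$, and summing over $i\leqslant n$ gives the result. □

For the exact algorithm, $G_n\log n/n$ tends to $\pi^2/12$ in Lebesgue measure. This follows from Theorem 1 of Pronzato *et al.* (2001), the ergodic theorem for the Gauss map and the weak law of Khinchin (1935) for sums of partial quotients. Margins with an arbitrarily small sum thus double the typical gain.

### 5.3 *Optimality*

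We now consider arbitrary sequences of margins. All constants in this section are absolute. For positive integers $a_1,a_2,\dots$ define the continued fraction denominators by
$$
Q_{-1}=0,\qquad Q_0=1,\qquad Q_i=a_iQ_{i-1}+Q_{i-2}.
$$
The next lemma is a form of the known asymptotics of the Farey partition function at its critical point (Prellberg & Slawny, 1992; Bandtlow *et al.*, 2010). We prove the version needed.

LEMMA 4 There is a constant $C_0$ with the following property. For all sufficiently small $u>0$, with $t=(6/\pi^2)\,u\,(\log(1/u)-C_0)$, and for every $k\geqslant0$,
$$
\sum_{a_1,\dots,a_k\geqslant1}Q_k^{2t-2}\,e^{-u(a_1+\dots+a_k)}\leqslant4 .
$$

*Proof.* Put
$$
\omega(z)=z^{-2t}e^{-u\lfloor1/z\rfloor},\qquad g_0=1,\qquad g_{k+1}=\mathcal L_0(\omega g_k).
$$
Then $\int g_k\,d\nu$ is the integral of the product of $\omega$ over the first $k$ points of a Gauss orbit. On the cylinder with partial quotients $a_1,\dots,a_k$, the product of these points is at most $1/Q_k$. The cylinder has Gauss measure at least $1/(4Q_k^2)$. It therefore suffices to prove that $\int g_k\,d\nu\leqslant1$.

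Let $\theta=u\log(1/u)$, so that $t=O(\theta)$. For small $u$ we have $0<t\leqslant\frac14$, and
$$
\sum_j\bigl\|P_j^0(w)\bigl((j+w)^{2t}e^{-uj}-1\bigr)\bigr\|\leqslant C\sum_j\frac{t\sqrt j\,\log(2j)+\min\{1,uj\}}{j^2}=O(\theta). \tag{16}
$$
In particular, $\int|\omega-1|\,d\nu=O(\theta)$. Since $z^{-2t}\geqslant1$,
$$
\begin{aligned}
\int\omega\,d\nu&\leqslant\int z^{-2t}\,d\nu-\int\bigl(1-e^{-u\lfloor1/z\rfloor}\bigr)\,d\nu\\
&=1+\frac{\pi^2t/6-u\log(1/u)}{\log2}+O(t^2+u)\;\leqslant\;1-u,
\end{aligned}
$$
provided $C_0$ is large and $u$ is small.

Suppose that $\int g_k\,d\nu\leqslant1$. Lemma 1, (2) and (16) then give
$$
\operatorname{var}g_{k+1}\leqslant\tfrac23\operatorname{var}g_k+C\theta,\qquad \int g_{k+1}\,d\nu\leqslant1-u+C\theta\operatorname{var}g_k .
$$
As $\theta^2=o(u)$, induction yields $\operatorname{var}g_k\leqslant3C\theta$ and $\int g_k\,d\nu\leqslant1$ for all $k$. □

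THEOREM 3 There is a constant $\varepsilon_*>0$ with the following property. Let $\mu_1,\mu_2,\dots$ be any non-negative margins fixed independently of $E_1$, and put
$$
\varepsilon_n=\frac{1+\mu_1+\dots+\mu_n}n .
$$
Then, for almost every $E_1$ and all sufficiently large $n$ with $\varepsilon_n\leqslant\varepsilon_*$,
$$
G_n\leqslant\frac{\pi^2}6\,\frac n{\log(1/\varepsilon_n)-3\log\log(1/\varepsilon_n)} . \tag{17}
$$

*Proof.* We first compare the length of the interval with a continued fraction denominator. Consider a phase of length $a$ whose margins have sum $m$. Let the ordered gaps be $(s,\ell)$ at its start and $(s^*,\ell^*)$ at its end.

During the phase, the gap that began as $s$ increases by at most $2m\ell$ and becomes $\ell^*$. The other gap loses at least $s$ at each iteration and becomes $s^*$. Thus $\ell^*\leqslant s+2m\ell$ and $s^*\leqslant\ell-as$, so
$$
\ell^*\leqslant s+2m\ell,\qquad a\ell^*+s^*\leqslant(1+2am)\,\ell . \tag{18}
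$$

Suppose that the first $n$ iterations contain $k$ complete phases, with lengths $a_i$ and margin sums $m_i$. Let $(s^{(i)},\ell^{(i)})$ be the gaps after $i$ phases, and put
$$
\Lambda_i=Q_i\ell^{(i)}+Q_{i-1}s^{(i)} .
$$
By (18) and $Q_{i-2}\leqslant Q_{i-1}$,
$$
\Lambda_i=Q_{i-1}\bigl(a_i\ell^{(i)}+s^{(i)}\bigr)+Q_{i-2}\ell^{(i)}\leqslant(1+4a_im_i)\,\Lambda_{i-1}.
$$
Now $1+4x\leqslant e^{2\sqrt x}$ for $x\geqslant0$, and $\sum_i\sqrt{a_im_i}\leqslant n\sqrt{\varepsilon_n}$ by the Cauchy–Schwarz inequality. Since $\Lambda_0=\ell^{(0)}$, the ratio $\rho=\ell^{(k)}/\ell^{(0)}$ satisfies
$$
\rho\leqslant e^{2n\sqrt{\varepsilon_n}}/Q_k . \tag{19}
$$

In the remaining incomplete phase, each iteration reduces the longer gap by at most $s_{n+1}\leqslant\ell_{n+1}$. Hence $\ell^{(k)}\leqslant(n+1)L_{n+1}$. Also $\ell^{(0)}\geqslant L_1/2$. Consequently,
$$
G_n\geqslant x\quad\text{implies}\quad\rho\leqslant2(n+1)e^{-x}. \tag{20}
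$$

Fix $k$ and $a_1,\dots,a_k$. The margins do not depend on the starting point, so the gaps after these phases are a fixed linear function of the initial gaps. Each iteration has determinant $\pm(1+2\mu_i)$. Thus $Z_k$ is a Möbius function of $z_1$, with values in $[0,1]$ and
$$
|dZ_k/dz_1|\geqslant\rho^{-2}.
$$
The set of $z_1$ with these phase lengths and with $G_n\geqslant x$ therefore has Lebesgue measure at most the supremum of $\rho^2$ over that set.

Take $u$ and $t$ as in Lemma 4. Bound $\rho^{2t}$ by (20) and $\rho^{2-2t}$ by (19). Summing over $0\leqslant k\leqslant n$ and over $a_1+\dots+a_k\leqslant n$, we obtain
$$
\operatorname{Leb}\{z_1:G_n\geqslant x\}\leqslant Cn^2\exp\bigl(un+4n\sqrt{\varepsilon_n}-2tx\bigr). \tag{21}
$$
Choose
$$
u=\sqrt{\varepsilon_n}\,\log(1/\varepsilon_n),\qquad x=\frac{n\,(u+5\sqrt{\varepsilon_n})}{2t}.
$$
Since $\varepsilon_n\geqslant1/n$, the right-hand side of (21) is at most $Cn^2e^{-\sqrt n}$, which is summable. Finally,
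$$
x=\frac{\pi^2n}6\cdot\frac{1+5/\log(1/\varepsilon_n)}{\log(1/\varepsilon_n)-2\log\log(1/\varepsilon_n)-2C_0}.
$$
This is at most the right-hand side of (17) if $\varepsilon_*$ is small. The Borel–Cantelli lemma completes the proof. □

By Fubini's theorem, Theorem 3 also holds with probability one for random margins independent of $E_1$. It shows that the rates in Theorem 1 and Corollary 1 are optimal to leading order.

COROLLARY 2 For margins fixed independently of $E_1$, the following hold for almost every $E_1$.

(i) If $\limsup_n n^{-1}\sum_{i\leqslant n}\mu_i\leqslant\varepsilon$, then
$$
\limsup_{n\to\infty}\frac{G_n}n\leqslant(1+o(1))\,\frac{\pi^2}{6\log(1/\varepsilon)},
$$
where $o(1)$ depends only on $\varepsilon$ and tends to zero with it.

(ii) If $n^{-1}\sum_{i\leqslant n}\mu_i\to0$, then convergence is sub-exponential.

(iii) If $\sum_n\mu_n<\infty$, then $\limsup_nG_n\log n/n\leqslant\pi^2/6$.

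*Proof.* Apply (17) with $\limsup_n\varepsilon_n\leqslant\varepsilon$, with $\varepsilon_n\to0$, and with $\varepsilon_n=O(1/n)$, respectively. □

Margins do not restore the GS rate, which remains available by recomputing each test point from the golden ratio. Theorem 2 also requires the errors to be much smaller than the margins. For unbiased placement errors without margins, the lengths depend on the outcomes of the comparisons, and we have not determined the rate for a general objective function.
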